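# When the Kernelized Stein Discrepancy for Biological Sequences Detects Non-convergence: An Exact Condition and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The KSD-B compares data to a generative model of variable length sequences without using the model's normalizing constant. It is known to detect non-convergence when the model's mutation process shortens every long sequence at a rapidly growing rate, a condition that simple autoregressive models violate. In this paper we find the exact condition. A bounded kernel that detects non-convergence exists if and only if the model has positive conductance at infinity. For every such model, one construction gives a KSD-B that is equivalent, up to constants, to the $\ell^2$ distance plus any prescribed bounded maximum mean discrepancy. It therefore metrizes convergence to the model, and we prove that it controls total variation at the optimal rate. For autoregressive models with bounded logits and for profile HMMs, we reach the same rate with a linear number of model evaluations per sequence. Our kernels depend on the model, and we show that this cannot be avoided.

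## 1. Introduction

Generative models of DNA and proteins are distributions over strings of unbounded length. To check such a model, or a sampler that targets it, one needs a computable discrepancy that is small only when two distributions are close.

Amin, Weinstein & Marks (2023a), henceforth AWM, introduced the KSD-B for this purpose. Their main result, Theorem 5.2, says that if the KSD-B between $q_n$ and a target $p$ tends to zero, then $q_n\to p$. It assumes that, at every sequence of length $L$, deletions outpace insertions by at least order $\sqrt L$. This excludes power law length distributions and, as AWM show, a lag 2 autoregressive model. The theorem gives no rate, and their converse holds only in a reweighted total variation distance.

In this article we remove these restrictions. First, we give a necessary and sufficient condition for a given kernel to detect non-convergence, with no assumption on the tail of $p$. Second, in our main result, we determine exactly which targets admit a bounded kernel that does so, and we prove two-sided linear bounds for all of them. Third, we determine the best possible total variation guarantee for each such target. Finally, we give an inexpensive kernel for standard sequence models, and prove that no fixed kernel can replace it.

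Sec. 2 reviews the KSD-B. Sec. 3 characterizes detection of non-convergence. Sec. 4 gives optimal rates. Sec. 5 develops kernels for autoregressive models. Sec. 6 concludes. Proofs are in Appx. A.

**Related Work** Convergence control for kernelized Stein discrepancies began with Gorham & Mackey (2017). Hodgkinson et al. (2020) showed that, on locally compact spaces, it follows from separation together with a divergent test function. Barp et al. (2024) replaced divergence by domination of indicator functions, and built Euclidean discrepancies that metrize convergence to dissipative targets. The sufficiency half of our Thm. 3.1 follows their idea. Liu et al. (2026) survey the area.

For sequences, Baum et al. (2023) proposed a related test, including the edits at the end of a sequence that we use in Sec. 5. Amin et al. (2023b) gave maximum mean discrepancies (MMDs) that metrize convergence but need samples from the model. Srinivasan et al. (2026) treat finite binary spaces. AWM's theorem is the closest result to ours. We know of no earlier characterization of targets, or optimal rate, for these discrepancies on an infinite discrete space.

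Several of our tools are borrowed. The duality between isoperimetry and bounded flows is due to Block & Weinberger (1992) and Benjamini et al. (1999); see Lyons & Peres (2016, Ch. 6). Kierstead (1983) used expansion to build an infinite matching in finite stages, and Sinclair (1992) used routings of low congestion to study Markov chains. Lemma A.1 is a cutset argument in the manner of Nash-Williams (1959). The rate in Sec. 4 is a form of the $K$-functional that Blais et al. (2019) brought to identity testing, and its lower bound uses random signs as in Paninski (2008). Counterexamples made of well separated points appear in Gorham & Mackey (2017) and in AWM.

## 2. Background

**Sequences and Mutations** Let $S$ be the set of finite strings, including the empty string $\emptyset$, over an alphabet of $B$ letters. Write $|X|$ for length, $XZ$ for concatenation, and $X^-$ for $X$ without its last letter.

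Throughout, the support $V$ of $p$ is connected under single substitutions, insertions and deletions. Distinct $X,Y\in V$ that are one mutation apart form an *edge*, written $X\sim Y$. The number of mutations taking $X$ to $Y$ is $m(X,Y)=m(Y,X)$.

Fix a non-zero, non-decreasing function $\chi\ge0$ with $\chi(0)=0$ and $\chi(t)=t\chi(1/t)$, such as $t\wedge1$ or $\sqrt t$. It is positive on $(0,\infty)$. The mutation rates and conductances are
$$T_{X\to Y}=m(X,Y)\,\chi\big(p(Y)/p(X)\big),\qquad c(X,Y)=p(X)T_{X\to Y}=c(Y,X).$$

**KSD-B** A *vector field* is a function on edges with $f(X,Y)=-f(Y,X)$. The Stein operator is
$$\mathcal Tf(X)=\sum_{Y\sim X}T_{X\to Y}f(X,Y).$$
Let $k$ be a kernel whose reproducing kernel Hilbert space $\mathcal H_k$ consists of vector fields. The KSD-B is
$$D_k(q)=\sup_{\|f\|_k\le1}|E_q\mathcal Tf|.$$
We set $D_k(q)=\infty$ if $q$ is not supported in $V$ or some $\mathcal Tf$ is not $q$-integrable. The *Stein feature* $\xi(X)=\sum_{Y\sim X}T_{X\to Y}k((X,Y),\cdot)$ satisfies $\mathcal Tf(X)=\langle f,\xi(X)\rangle_k$.

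Scalar field kernels are the special case in which $\mathcal H_k$ consists of gradients $\nabla F(X,Y)=F(Y)-F(X)$. Let $\delta_e$ be the field equal to $\pm1$ on the two orientations of $e$ and zero elsewhere. The kernel has *discrete masses* if $\mathcal H_k$ contains every $\delta_e$ or, in the scalar case, every $\nabla\mathbb 1_Z$.

We say $k$ *detects non-convergence* if $D_k(q_n)\to0$ implies $q_n\to p$. It *detects convergence* if the reverse implication holds for $q_n$ supported in $V$. On a countable space, convergence to $p$ in distribution, pointwise, in $\ell^2$ and in $\ell^1$ all coincide.

**The Existing Guarantee** Let $\ell(X,Y)=|X|-|Y|$, so that $\mathcal T\ell$ is the deletion rate minus the insertion rate. Let $\mathrm{gap}_p(L)=\min_{|X|=L}\mathcal T\ell(X)$. AWM's Assumption B.3 requires a finite mean mutation rate and
$$\mathrm{gap}_p(L)\gtrsim\frac{\Lambda(L)^{(1+\epsilon)/(2+\epsilon)}}{\Lambda(L)-\Lambda(L-1)}$$
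for some $\epsilon>0$ and some concave $\Lambda\ge0$ tending to infinity. Concavity gives $\Lambda(L)-\Lambda(L-1)\le\Lambda(L)/L$ and $\Lambda(L)\lesssim L$, so this forces $\mathrm{gap}_p(L)\gtrsim\sqrt L$.

Their Assumption B.18 requires an $f\in\mathcal H_k$ with $\mathcal Tf\to\infty$ at a prescribed speed. Their Theorem 5.2 says that a kernel with discrete masses detects non-convergence under these two assumptions.

## 3. Detecting Convergence and Non-convergence

In this section we determine first which kernels work for a given target, and then which targets admit a bounded kernel that works.

**Conditions on the Kernel** Call a vector field $f$ a *witness* if $\liminf_{|X|\to\infty}\mathcal Tf(X)>0$. The limit is taken within $V$, and is $\infty$ when $V$ is finite.

**Theorem 3.1.** *Let $k$ be a vector or scalar field kernel with discrete masses.*

*(a) If $k$ is bounded or $D_k(p)=0$, then $k$ detects non-convergence if and only if $\mathcal H_k$ contains a witness.*

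*(b) In all cases, $k$ detects non-convergence if some $f\in\mathcal H_k$ has $\mathcal Tf\to\infty$.*

The proof is in Appx. A.2. Part (b) contains AWM's Theorem 5.2, without the tail condition, the moment condition or the condition on speed.

**Conditions on the Target** Bounded kernels are the ones AWM recommend, and their stochastic approximation requires them. For finite $A\subset V$, let $c(\partial A)=\sum_{X\in A,\,Y\notin A}c(X,Y)$. Define the *conductance at infinity*
$$h(p)=\lim_{L\to\infty}\ \inf\Big\{\frac{c(\partial A)}{p(A)}:\ A\subset V\text{ finite and non-empty},\ |X|\ge L\text{ on }A\Big\},$$
where $\inf\varnothing=\infty$. Thus $h(p)>0$ says that the stationary mutation process leaves every finite set of long sequences at a rate bounded away from zero.

For a bounded kernel $K$ on $S$ and a summable function $v$, write $\|v\|_K^2=\sum_{X,Y}v(X)v(Y)K(X,Y)$. Then $\|q-p\|_K$ is the MMD.

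**Theorem 3.2 (Main theorem).** *Fix any bounded kernel $K_0$ on $S$, possibly zero. There is a construction $p\mapsto k_p$ of vector field kernels, each value of which uses finitely many unnormalized probabilities, such that the following are equivalent for every $p$.*

*(i) Some bounded vector field kernel detects non-convergence to $p$.*

*(ii) $h(p)>0$.*

*(iii) $k_p$ is bounded, and there is a $C<\infty$ such that, for every distribution $q$ on $V$,*
$$C^{-1}D_{k_p}(q)\ \le\ \|q-p\|_2+\|q-p\|_{K_0}\ \le\ C\,D_{k_p}(q).$$

The proof is in Appx. A.3. The kernel routes the mass of long sequences to shorter ones along mutation paths, solving one finite linear program for each range of lengths.

So whenever any bounded kernel detects non-convergence, $k_p$ detects both convergence and non-convergence, with no moment condition on $q_n$. If $K_0$ is a Hamming, normalized alignment or embedding kernel, then $D_{k_p}$ also bounds, linearly, the error in the mean of every phenotype in $\mathcal H_{K_0}$.

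**Examples** Eqn. 2 below, applied to $\ell$, gives $h(p)\ge\liminf_L\mathrm{gap}_p(L)$. Every target covered by AWM therefore has $h(p)=\infty$.

Heavy tails are covered too. Take $p(X)\propto B^{-|X|}(|X|+1)^{-\gamma}$ with any $\gamma>1$, and $\chi(t)=t\wedge1$. Then
$$\mathrm{gap}_p(L)=L-(L+1)\Big(\frac{L+1}{L+2}\Big)^{\gamma}\to\gamma-1>0.$$
Sec. 5 covers targets whose gap is negative. On the other hand, $h(p)=0$ if $p$ has infinitely many peaks whose total exit rates tend to zero.

## 4. Optimal Rates

In this section we ask how much a small KSD-B says about total variation. The answer is given by
$$\Omega_p(\varepsilon)=\inf\big\{p(V\setminus A)+\varepsilon\sqrt{|A|}:\ A\subset V\text{ finite and non-empty}\big\}.$$
This function is non-decreasing and tends to zero with $\varepsilon$. It satisfies $\Omega_p(\varepsilon)\ge\varepsilon$, and $\Omega_p(C\varepsilon)\le C\,\Omega_p(\varepsilon)$ for $C\ge1$.

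**Theorem 4.1.** *Say $V$ is infinite.*

*(a) If $h(p)>0$, there is a $C$ such that $\|q-p\|_1\le C\,\Omega_p(D_{k_p}(q))$ for all $q$ on $V$.*

*(b) Any kernel $k$ that detects convergence has bounded Stein features. Rescale it so that $\sup_X\|\xi(X)\|_k\le1$. Then for every small $\varepsilon>0$ there is a $q$ with*
$$D_k(q)\le\varepsilon,\qquad\|q-p\|_1\ge\Omega_p(\varepsilon)/13.$$

*(c) Say $p(|X|=L)$ decays exponentially in $L$. Let*
$$s=\inf\Big\{t>0:\sum_Xp(X)^t<\infty\Big\},\qquad\alpha^*=\frac{2(1-s)}{2-s}.$$
*Then $s<1$, and $\Omega_p(\varepsilon)=O(\varepsilon^\alpha)$ for every $\alpha<\alpha^*$. No kernel with $D_k(p)=0$ and $\|\xi(X)\|_k\le e^{o(|X|)}$ satisfies $\|q-p\|_1\le C\,D_k(q)^\alpha$ for all $q$ with $\alpha>\alpha^*$.*

The proof is in Appx. A.4. For each target, $k_p$ is thus optimal up to a constant among kernels that detect convergence. Part (c) shows that, for exponential tails, giving up that property and allowing polynomially growing features does not improve the exponent.

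For example, $p(X)\propto(r/B)^{|X|}$ with $0<r<1$ has $s=\log B/\log(B/r)$. The exponent $\alpha^*$ is small for models of long, diverse sequences, which is a reason to use the linear MMD bound of Thm. 3.2.

## 5. Kernels for Autoregressive Models

The kernel $k_p$ is not efficient to compute. In this section we give an inexpensive replacement for common models. Let $P(X)=\sum_{Z\in S}p(XZ)$, so that $p(X)/P(X)$ is the probability of stopping after the prefix $X$.

**Assumption 5.1.** *There are $\sigma\in(0,1)$ and $L_0\ge0$ such that $p(X)\ge\sigma P(X)$ whenever $|X|\ge L_0$.*

**Proposition 5.2.** *Asm. 5.1 holds for every autoregressive model whose next-symbol logits, including that of the stop symbol, are uniformly bounded. It holds for every profile HMM with positive emission probabilities. It is preserved by finite mixtures, normalized products, and reweighting by a function bounded above and away from zero.*

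The proof is in Appx. A.5. Logits are bounded whenever they are an affine function of a bounded hidden state, as in a transformer with a final layer normalization (cf. Du et al., 2023).

**The Lookahead Kernel** For an edge $e=(X,Y)$, let $|e|=|X|\vee|Y|$ and $\tau_e=T_{X\to Y}+T_{Y\to X}\ge\chi(1)$. Define
$$d_e=\frac{\delta_e}{(1+|e|)\tau_e},\qquad j_e(v)=\frac{v(X)p(Y)-v(Y)p(X)}{p(X)+p(Y)}.$$
Sums over $e$ use one orientation of each edge. Call the edges $(X,X^-)$ *terminal*.

Choose a non-decreasing $R:\mathbb N\to\mathbb N\cup\{\infty\}$ that tends to infinity, however slowly. Let $g$ be the field that vanishes off terminal edges and has
$$g(X,X^-)=\frac{W(X)}{c(X,X^-)},\qquad W(X)=\sum_{|Z|\le R(|X|)}p(XZ).$$
Writing $(f\otimes f)(e,e')=f(e)f(e')$, the lookahead kernel is
$$k^R=g\otimes g+\sum_{e\text{ terminal}}\tau_e^{-2}\,\delta_e\otimes\delta_e+\sum_ed_e\otimes d_e.$$

**Theorem 5.3.** *Say $p$ obeys Asm. 5.1. For every $\chi$, the kernel $k^R$ is bounded, and for all $q$ on $V$,*
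$$D_{k^R}(q)^2=(E_q\mathcal Tg)^2+\sum_{e\text{ terminal}}j_e(q)^2+\sum_e\frac{j_e(q)^2}{(1+|e|)^2}.\tag{1}$$
*There is a $C$ such that*
$$C^{-1}D_{k^R}(q)\le\|q-p\|_1\le C\,\Omega_p\big(D_{k^R}(q)\big).$$
*If $L_0=0$ and $R\equiv\infty$, then moreover*
$$\tfrac12\sigma^3\|q-p\|_2\le D_{k^R}(q)\le(\sigma^{-2}+3B+1)^{1/2}\|q-p\|_2.$$

The proof is in Appx. A.5. For $B\ge2$, take $R(L)=\lfloor\log_B(L+1)\rfloor$. Then Eqn. 1 needs $O(B(|X|+1))$ unnormalized probabilities per data point $X$, the same order as the original KSD-B. The choice $R\equiv\infty$ is available whenever the model reports its stopping probabilities. Adding another kernel can only increase the discrepancy, so the total variation guarantee survives adding any of AWM's kernels to $k^R$.

**Fixed Kernels** For narrower classes, a kernel that does not depend on $p$ is enough. For $U\ne\emptyset$, let $s_U$ vanish off terminal edges, with $s_U(X,X^-)=\mathbb 1(X\text{ ends with }U)/m(X,X^-)$.

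**Proposition 5.4.** *Let $k_\delta$ be a bounded vector field kernel with discrete masses. For every $\chi$, the bounded kernel $k_\delta+\ell\otimes\ell+\sum_U2^{-|U|}s_U\otimes s_U$ detects non-convergence to every $p$ with $\liminf_L\mathrm{gap}_p(L)>0$, and to every autoregressive model of finite lag $l$ that can stop after each context of $l$ letters.*

This covers the lag 2 model that violates AWM's assumption (their Prop. B.5), when its unspecified stopping probability is positive.

**Limits of Local Discrepancies** No fixed kernel handles all of Asm. 5.1, and neither does any discrepancy that inspects $p$ within a fixed distance of the data.

Let $\mathcal A$ be the set of full-support distributions obeying Asm. 5.1. For a fixed integer $R$, let $\mathcal N(X)$ be the ball of radius $R$ about $X$ in edit distance. A *Stein rule of radius $R$* assigns to each $p\in\mathcal A$ a positive semidefinite kernel $H_p$ on $S$ such that:

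1. $E_{X\sim p}\sqrt{H_p(X,X)}<\infty$ and $E_{X,X'\sim p}H_p(X,X')=0$;
2. $H_p(X,X')$ depends on $p$ only through the ratios $(p(Y)/p(X))_{Y\in\mathcal N(X)}$ and $(p(Y')/p(X'))_{Y'\in\mathcal N(X')}$.

Here $X$ and $X'$ are independent. A fixed kernel whose Stein features are $p$-integrable with mean zero for all $p\in\mathcal A$ gives a rule of radius 1, namely $H_p(X,X')=\langle\xi(X),\xi(X')\rangle_k$. This includes every fixed bounded kernel.

**Theorem 5.5.** *Say $B\ge2$. For every Stein rule of finite radius there are a $p\in\mathcal A$, within a constant factor of $(2B)^{-|X|}$, and empirical distributions $q_n$ such that*
$$E_{X,X'\sim q_n}H_p(X,X')\to0\qquad\text{and}\qquad\|q_n-p\|_1\to2.$$

The proof is in Appx. A.6. Such a $p$ is an autoregressive model with bounded logits, so each of AWM's vector field kernels fails on one of these models. With Thm. 5.3, the threshold is sharp: any radius tending to infinity suffices for $\mathcal A$, and no bounded radius does.

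## 6. Conclusion

Positive conductance at infinity is exactly the condition under which a KSD-B with a bounded kernel can detect non-convergence. Under it, the KSD-B can be made equivalent to an MMD, with an optimal total variation guarantee.

Two limitations remain. The constants depend on $p$, and can be very large when $R$ grows slowly. Also, our efficient kernel with the optimal rate needs Asm. 5.1, and we do not know whether one exists for every target with $h(p)>0$. We have not studied the empirical power of the resulting tests.

## A. Proofs

### A.1. Notation and Basic Properties

Constants $C$ may change from line to line, and never depend on $q$. We write $\langle v,w\rangle=\sum_Xv(X)w(X)$. By antisymmetry, for any field $f$ and finite $A\subset V$,
$$\sum_{X\in A}p(X)\mathcal Tf(X)=\sum_{X\in A,\,Y\notin A}c(X,Y)f(X,Y).\tag{2}$$
Let $c_L$ be the total conductance of the edges between lengths $L$ and $L+1$.

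**Lemma A.1.** *For every $p$, $\liminf_Lc_L=0$. If $f$ is a bounded field and $\mathcal Tf$ is bounded below, then $E_p\mathcal Tf=0$.*

*Proof.* Evaluating $c$ from the more probable endpoint gives
$$c(X,Y)\le\chi(1)\,m(X,Y)\big(p(X)+p(Y)\big).\tag{3}$$
A sequence of length $L$ has $B(L+1)$ insertions, and one of length $L+1$ has $L+1$ deletions. Hence $c_L\le\chi(1)B(L+1)\,p(|X|\in\{L,L+1\})$. So $\sum_Lc_L/(L+1)<\infty$, which gives the first claim.

Now take $A=\{X\in V:|X|\le L\}$ in Eqn. 2. The left side tends to $E_p\mathcal Tf\in(-\infty,\infty]$. The right side is at most $\|f\|_\infty c_L$ in absolute value. □

Suppose $k(e,e')=\langle G(e),G(e')\rangle$ for a field $G$ with values in a Hilbert space. The unit ball of $\mathcal H_k$ is then $\{\langle w,G(\cdot)\rangle:\|w\|\le1\}$. So if $\mathcal TG$ is bounded, then $D_k(q)=\|E_q\mathcal TG\|$ for every $q$ on $V$.

Detailed balance gives $\langle v,\mathcal T\delta_e\rangle=\tau_ej_e(v)$, and clearly $j_e(p)=0$. Also $j_e(v)^2\le v(X)^2+v(Y)^2$, and $X$ has at most $2B(|X|+1)$ neighbors. Therefore
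$$\sum_e\langle v,\mathcal Td_e\rangle^2=\sum_e\frac{j_e(v)^2}{(1+|e|)^2}\le2B\|v\|_2^2.\tag{4}$$

**Lemma A.2.** *Fix $o\in V$ and a finite $F\subset V$. If $u(o)=0$ and $|j_e(u)|\le(1+|e|)\varepsilon$ for all $e$, then $\|u\mathbb 1_F\|_2\le C\varepsilon$, with $C$ independent of $u$ and $\varepsilon$.*

*Proof.* The number $j_e(u)$ is a fixed positive multiple of the difference of $u/p$ across $e$. Sum these differences along a fixed path from $o$ to each point of $F$. □

### A.2. Proof of Theorem 3.1

**Necessity** We may assume $V$ is infinite. Fix $o\in V$, and let $\mathcal C$ be the closed convex hull of $\{\xi(X):X\ne o\}$. For finitely supported $q$ we have $D_k(q)=\|E_q\xi\|_k$. If $0\in\mathcal C$, there are therefore $q_n$ with $q_n(o)=0$ and $D_k(q_n)\to0$, and detection fails. Otherwise, the point $f\ne0$ of least norm in $\mathcal C$ satisfies $\mathcal Tf(X)=\langle f,\xi(X)\rangle_k\ge\|f\|_k^2$ for all $X\ne o$. It is a witness.

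**Sufficiency** Say $D_k(q_n)\to0$. Every subsequence has a further subsequence converging pointwise to some $\bar q\ge0$ of total mass at most one. It suffices to show that $\bar q=p$.

We first show that $\varphi=\bar q/p$ is constant. If $f\in\mathcal H_k$ is finitely supported, then so is $\mathcal Tf$, and hence $\langle\bar q,\mathcal Tf\rangle=0$. In the vector case, taking $f=\delta_{(X,Y)}$ gives $\varphi(X)=\varphi(Y)$ on every edge.

In the scalar case, taking $f=\nabla\mathbb 1_Z$ and using detailed balance gives $\mathcal T\nabla\varphi(Z)=0$ for every $Z$. Fix $X$, and let $\psi$ be the minimum of $\varphi$ and the constant $\varphi(X)$. Then $\psi$ is bounded and $\mathcal T\nabla\psi\le0$ everywhere. Lemma A.1, applied to $-\nabla\psi$, gives $\mathcal T\nabla\psi=0$. Every term in $\mathcal T\nabla\psi(X)$ is non-positive, so $\varphi(Y)\ge\varphi(X)$ for all $Y\sim X$. Since $X$ was arbitrary, $\varphi$ again agrees across every edge.

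By connectedness, $\bar q=ap$ for some $a\in[0,1]$. Let $f\in\mathcal H_k$ be a witness, and take $0<\delta<\liminf\mathcal Tf$. The function $\mathcal Tf-\delta$ is non-negative outside a finite set, and $E_{q_n}\mathcal Tf\to0$. Fatou's lemma gives
$$-\delta\ \ge\ \sum_Xa\,p(X)\big(\mathcal Tf(X)-\delta\big).$$
In part (a) we have $E_p\mathcal Tf=0$, either by hypothesis or by Lemma A.1. So $a=1$. In part (b) we get $(1-a)\delta\le-a\inf\mathcal Tf$ for every $\delta>0$, and again $a=1$. □

### A.3. Proof of Theorem 3.2

That (iii) implies (i) is immediate.

Assume (i). The necessity argument in Appx. A.2 did not use discrete masses, so there is a witness $f\in\mathcal H_k$. It is bounded because $k$ is. Choose $\delta>0$ with $\mathcal Tf\ge\delta$ at all long sequences. Eqn. 2 gives $\delta\,p(A)\le\|f\|_\infty c(\partial A)$ for every finite set $A$ of long sequences. This is (ii).

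It remains to construct $k_p$ and show that (ii) implies (iii).

**The Construction** Let $N_0$ be the least length in $V$. Given $N_n$, put
$$\mu_n=\min\{p(X):X\in V,\ |X|\le N_n\},\qquad N_{n+1}=\min\{L>N_n:c_L\le2^{-n}\mu_n\}.$$
Lemma A.1 ensures that $N_{n+1}$ exists. Define the shells $V_n=\{X\in V:N_n<|X|\le N_{n+1}\}$. For $n\ge1$, let $\bar V_n=V_{n-1}\cup V_n\cup V_{n+1}$.

A *routing* of $V_n$ assigns to each $Z\in V_n$ a random simple path $\Gamma_Z$. The path starts at $Z$, ends at a sequence of length $N_{n-1}$, and otherwise stays in $\bar V_n$. The *congestion* of the routing is
$$\max_e\frac1{c(e)}\sum_{Z\in V_n}p(Z)\Pr(\Gamma_Z\text{ uses }e).$$
If a routing exists, choose one of least congestion. This is a finite linear program, and we break ties lexicographically. Define the field
$$g_Z(X,Y)=\frac{p(Z)}{c(X,Y)}\Big(\Pr(\Gamma_Z\text{ steps from }X\text{ to }Y)-\Pr(\Gamma_Z\text{ steps from }Y\text{ to }X)\Big).$$
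Put $g_Z=0$ if $|Z|\le N_1$ or if the shell of $Z$ has no routing. Finally, let $K(Z,Z')=1+\mathbb 1(Z=Z')+K_0(Z,Z')$ and
$$k_p=\sum_{Z,Z'}K(Z,Z')\,g_Z\otimes g_{Z'}+\sum_ed_e\otimes d_e,$$
where $(g_Z\otimes g_{Z'})(e,e')=g_Z(e)g_{Z'}(e')$.

An edge $e$ used in routing $V_n$ has $N_{n-1}<|e|\le N_{n+2}$, so each edge is used by at most three shells. Every step is unchanged when $p$ is multiplied by a constant. Each value of $k_p$ is therefore determined by finitely many unnormalized probabilities.

**Bounding the Congestion** Assume (ii), and fix $0<\lambda<h(p)$. Choose $n_0\ge1$ so that $2^{-n_0}\le\lambda/16$, and so that $c(\partial A)\ge\lambda p(A)$ for all $A\subset\bar V_n$ with $n\ge n_0$. We claim that each such $V_n$ has a routing of congestion at most $2/\lambda$.

Form a finite network as follows. Join a source to each $Z\in V_n$ with capacity $\lambda p(Z)$. Give each edge $e$ that meets $\bar V_n$ capacity $c(e)$. Merge all sequences outside $\bar V_n$ into a sink. The cut that places $A\subset\bar V_n$ with the source has capacity
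$$\lambda p(V_n\setminus A)+c(\partial A)\ge\lambda p(V_n).$$
By the max-flow min-cut theorem, some flow saturates every edge at the source. Decompose it into simple paths and discard cycles. The paths from $Z$ have total weight $\lambda p(Z)$, and those using $e$ have total weight at most $c(e)$.

Each path ends at length $N_{n-1}$ or $N_{n+2}+1$. The total weight of the second kind is at most
$$c_{N_{n+2}}\le2^{-(n+1)}\mu_{n+1}\le\lambda p(Z)/2\qquad\text{for every }Z\in V_n.$$
Discard these paths, and rescale the remaining paths from $Z$ to total weight $p(Z)$. Each weight is multiplied by at most $2/\lambda$, which proves the claim.

Let $F=\{X\in V:|X|\le N_{n_0}\}$. By the claim, $\sum_{Z\notin F}|g_Z(e)|\le6/\lambda$ for every $e$. The fields $g_Z$ with $Z\in F$ are finite in number and finitely supported, and $|d_e|\le1/\chi(1)$. Hence $k_p$ is bounded.

**The Fields Nearly Invert the Stein Operator** Write $\mathcal Tg_Z=\mathbb 1_Z-r_Z$. For $Z\in V_n$ with $n\ge n_0$, the contributions of the interior points of a path cancel, so
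$$r_Z(X)=\frac{p(Z)}{p(X)}\Pr(\Gamma_Z\text{ ends at }X).$$
Every path crosses from length $N_n+1$ to length $N_n$. Thus
$$p(V_n)\le\frac2\lambda c_{N_n}\le\frac4\lambda2^{-n}\mu_{n-1}.$$
Every endpoint has probability at least $\mu_{n-1}$. Therefore
$$\sum_{Z\notin F}\|r_Z\|_1\le\sum_{n\ge n_0}\frac{p(V_n)}{\mu_{n-1}}\le\frac12.\tag{5}$$
Including the finitely many $Z\in F$, we also have $\rho:=\sum_{Z\in V}\|r_Z\|_1<\infty$.

For summable $v$, put $\tilde v(Z)=\langle v,\mathcal Tg_Z\rangle=v(Z)-\langle v,r_Z\rangle$. Then $\|\tilde v-v\|_1\le\rho\|v\|_\infty$. Since $K$ is bounded, this and Eqn. 5 give
$$\|\tilde v-v\|_K\le C\|v\|_2,\qquad\|(\tilde v-v)\mathbb 1_{V\setminus F}\|_2\le\tfrac12\|v\|_2.\tag{6}$$
Taking $v=\mathbb 1_X$ in Eqns. 4 and 6 shows that the Stein features are bounded. Also $\tilde p=0$, since each $g_Z$ is finitely supported. So for every real $a$, with $v=q-ap$,
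$$D_{k_p}(q)^2=\|\tilde v\|_K^2+\sum_e\frac{j_e(v)^2}{(1+|e|)^2}.\tag{7}$$

**The Two-sided Bound** Note that $\|v\|_K^2=(\sum_Xv(X))^2+\|v\|_2^2+\|v\|_{K_0}^2$. It therefore suffices to compare $\varepsilon=D_{k_p}(q)$ with $\|q-p\|_K$.

Taking $a=1$ in Eqn. 7 and using Eqns. 4 and 6 gives $\varepsilon\le C\|q-p\|_K$.

For the reverse bound, fix $o\in V$ and take $a=q(o)/p(o)$ and $u=q-ap$. Eqn. 7 and Lemma A.2 give $\|u\mathbb 1_F\|_2\le C\varepsilon$. Eqns. 6 and 7 give
$$\|u\mathbb 1_{V\setminus F}\|_2\le\|\tilde u\|_2+\tfrac12\|u\|_2\le\varepsilon+\tfrac12\|u\|_2.$$
Since $\|u\|_2$ is finite, it follows that $\|u\|_2\le C\varepsilon$. Then $\|u\|_K\le\|\tilde u\|_K+C\|u\|_2\le C\varepsilon$. Finally, $|1-a|=|\sum_Xu(X)|\le\|u\|_K$, so
$$\|q-p\|_K\le\|u\|_K+|1-a|\,\|p\|_K\le C\varepsilon.\qquad\square$$

### A.4. Proof of Theorem 4.1

For finite $A$, Cauchy–Schwarz gives
$$\|q-p\|_1=2\sum_X(p(X)-q(X))_+\le2p(V\setminus A)+2\sqrt{|A|}\,\|q-p\|_2.$$
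Part (a) now follows from Thm. 3.2. The lower bounds use the following lemma.

**Lemma A.3.** *Say $D_k(p)=0$, $0\le d\le p$, and $\sum_Xd(X)\|\xi(X)\|_k<\infty$. Put $\eta^2=\sum_Xd(X)^2(1+\|\xi(X)\|_k^2)$. If $\eta\le1/2$, there is a $q$ with $D_k(q)\le2\eta$ and $\|q-p\|_1\ge(\|d\|_1-\eta)/2$.*

*Proof.* For independent uniform signs $\omega(X)$, the expectation of $\|\sum\omega d\,\xi\|_k^2+(\sum\omega d)^2$ is $\eta^2$. Fix signs for which this quantity is at most $\eta^2$. Let $z=1+\sum\omega d\in[1/2,3/2]$ and $q=(p+\omega d)/z$. Then $D_k(q)=\|\sum\omega d\,\xi\|_k/z$ and $q-p=(\omega d-(z-1)p)/z$. Both bounds follow. □

**Part (b)** Detecting convergence along the constant sequence gives $D_k(p)=0$. Suppose $\|\xi(X_n)\|_k\to\infty$, and put $t_n=1/\|\xi(X_n)\|_k$. Then $(1-t_n)p+t_n\mathbb 1_{X_n}$ converges to $p$ but has discrepancy 1. So $\xi$ is bounded.

For small $\varepsilon$, choose $t\in(0,\max p]$ so that $d=p\wedge t$ has $\|d\|_2=\varepsilon/3$. Let $A=\{p\ge t\}$. Then
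$$(\varepsilon/3)^2\le t\|d\|_1,\qquad|A|\le\|d\|_1/t,\qquad p(V\setminus A)\le\|d\|_1.$$
Hence $\Omega_p(\varepsilon)\le3\Omega_p(\varepsilon/3)\le6\|d\|_1$. Since $\eta\le\varepsilon/2$, Lemma A.3 gives a $q$ with $D_k(q)\le\varepsilon$ and $\|q-p\|_1\ge\Omega_p(\varepsilon)/12-\varepsilon/4$.

Because $V$ is infinite, $p(V\setminus A)$ is bounded away from zero over sets $A$ of any bounded size. So $\Omega_p(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$, and the claim follows.

**Part (c)** Hölder's inequality gives $\sum_{|X|=L}p(X)^t\le B^{L(1-t)}p(|X|=L)^t$. This is summable for some $t<1$, so $s<1$.

Take $s<s'<1$. The set $A=\{p\ge t\}$ has $|A|\le Ct^{-s'}$ and $p(V\setminus A)\le Ct^{1-s'}$. Choosing $t=\varepsilon^{2/(2-s')}$ gives $\Omega_p(\varepsilon)=O(\varepsilon^{2(1-s')/(2-s')})$. Let $s'\downarrow s$.

Conversely, suppose the bound with exponent $\alpha$ holds. Testing it on $(1-t)p+t\mathbb 1_X$ as $t\to0$ gives $\alpha\le1$, which settles the case $s=0$.

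Otherwise, take $0<s'<s$. There are arbitrarily small $t$ with $|\{p\ge t\}|\ge t^{-s'}$, since otherwise $\sum_Xp(X)^{s''}$ would be finite for all $s''>s'$. For such $t$, let $d=t\mathbb 1_A$, where $A\subset\{p\ge t\}$ has $\lceil t^{-s'}\rceil$ elements. Sequences in $A$ have length $O(\log(1/t))$. Hence $\eta\le t^{1-s'/2-o(1)}$, while $\|d\|_1\ge t^{1-s'}$. Lemma A.3 forces $\alpha\le(1-s')/(1-s'/2)$. Let $s'\uparrow s$. □

### A.5. Proofs for Autoregressive Models

**Proof of Proposition 5.2** Logits bounded by $b$ give a stopping probability of at least $e^{-2b}/(B+1)$. The inequality $p\ge\sigma P$ is preserved by sums, and by bounded reweighting with a smaller $\sigma$. For products, use $\sum_Zp_1(XZ)p_2(XZ)\le P_1(X)P_2(X)$.

A profile HMM terminates almost surely, and the only cycles of its state graph are self-loops. Say it has $J$ emitting states, with emission probabilities at least $\eta>0$. For $|X|\ge J$, let $w(z)$ be the probability of emitting the first $|X|-J$ letters of $X$ and then being in state $z$. Let $a_z$ and $b_z$ be the probabilities of emitting at least $J$, and exactly $J$, further letters from $z$. Then
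$$P(X)\le\sum_zw(z)a_z,\qquad p(X)\ge\eta^J\sum_zw(z)b_z.$$
A terminating path with more than $J$ emissions takes a self-loop, and removing that step shortens it by one. So $a_z>0$ implies $b_z>0$ for every reachable $z$. Any $\sigma<\eta^J\min\{b_z:b_z>0\}$ works. □

**Proof of Theorem 5.3** For $|X|\ge L_0$, each further step stops with probability at least $\sigma$. Thus
$$\sum_{|Z|\ge i}p(XZ)\le(1-\sigma)^iP(X)\le\sigma^{-1}(1-\sigma)^ip(X).\tag{8}$$

*The field $g$.* Let $X\in V$ have length $L>L_0$. Then $p(X^-)\ge\sigma p(X)$, so $X^-\in V$ and $0\le g(X,X^-)\le1/(\sigma\chi(\sigma))$. Hence $g$ and $k^R$ are bounded.

If $Xb\notin V$ for a letter $b$, then $W(Xb)=0$ by Asm. 5.1. Therefore
$$p(X)\mathcal Tg(X)=W(X)-\sum_bW(Xb)=p(X)-\sum_{R(L)<|Z|\le R(L+1)+1}p(XZ).\tag{9}$$
By Eqn. 8, $\mathcal Tg(X)\le1$ and $\mathcal Tg(X)\to1$. So $\mathcal Tg$ is bounded, and $E_p\mathcal Tg=0$ by Lemma A.1.

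Each sequence lies on at most $B+1$ terminal edges. With Eqn. 4, this shows that the Stein features are bounded, and they have mean zero under $p$. Eqn. 1 and the bound $D_{k^R}(q)\le C\|q-p\|_1$ follow.

*An $\ell^2$ bound.* Choose $L_1\ge L_0$ so that $F=\{X\in V:|X|\le L_1\}$ is non-empty and $1/2\le\mathcal Tg\le1$ off $F$. Fix $o\in F$. Put $\varepsilon=D_{k^R}(q)$, $a=q(o)/p(o)$ and $u=q-ap$. Lemma A.2 gives $\|u\mathbb 1_F\|_2\le C\varepsilon$.

For $X\in V$, define $v(X)=u(X)$ if $|X|=L_1$. If $|X|>L_1$, define
$$v(X)=u(X)-\frac{p(X)}{p(X^-)}u(X^-)=\frac{p(X)+p(X^-)}{p(X^-)}\,j_{(X,X^-)}(q).$$
The last fraction is at most $1/\sigma$, so Eqn. 1 gives $\|v\|_2\le\|u\mathbb 1_F\|_2+\varepsilon/\sigma$. Solving the recursion, for $|X|\ge L_1$,
$$u(X)=\sum_{U\text{ prefix of }X,\ |U|\ge L_1}v(U)\frac{p(X)}{p(U)}.$$
By Eqn. 8, the term with $|X|-|U|=i$, as a function of $X$, has squared $\ell^2$ norm
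$$\sum_Uv(U)^2\sum_{|Z|=i}\Big(\frac{p(UZ)}{p(U)}\Big)^2\le\sigma^{-2}(1-\sigma)^{2i}\|v\|_2^2.$$
Summing the norms over $i\ge0$ gives
$$\|u\mathbb 1_{|X|\ge L_1}\|_2\le\sigma^{-2}\|v\|_2.\tag{10}$$
Hence $\|u\|_2\le C\varepsilon$.

*An $\ell^1$ bound.* The negative part of $u$ satisfies $u_-\le p/p(o)$. Splitting $V$ into $A$ and $V\setminus A$ as in Appx. A.4 gives $\|u_-\|_1\le C\,\Omega_p(\varepsilon)$. For the positive part, $|\langle u,\mathcal Tg\rangle|=|E_q\mathcal Tg|\le\varepsilon$, so
$$\tfrac12\sum_{X\notin F}u_+(X)\le\sum_{X\notin F}u(X)\mathcal Tg(X)+\|u_-\|_1\le C\varepsilon+\|u_-\|_1.$$
Thus $\|u\|_1\le C\,\Omega_p(\varepsilon)$. Finally, $\|q-p\|_1\le\|u\|_1+|1-a|\le2\|u\|_1$.

*Explicit constants.* Say $L_0=0$ and $R\equiv\infty$, and take $L_1=0$ and $o=\emptyset$. Now $\mathcal Tg=1-\mathbb 1_\emptyset/p(\emptyset)$, so $E_q\mathcal Tg=1-a$ and $|1-a|\le\varepsilon$. Eqn. 10 gives $\|u\|_2\le\sigma^{-3}\varepsilon$. Hence $\|q-p\|_2\le2\sigma^{-3}\varepsilon$.

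Since $p(\emptyset)\ge\sigma$, the three terms of Eqn. 1 are at most $\sigma^{-2}$, $B+1$ and $2B$ times $\|q-p\|_2^2$. This gives the other inequality. □

**Proof of Proposition 5.4** The kernel is bounded, because a sequence has at most one suffix of each length. Its Hilbert space contains $\ell$, every $s_U$ and every $\delta_e$. In the first case, $\ell$ is a witness.

In the second case, Asm. 5.1 holds with $L_0=l$. Take $g$ with $R\equiv\infty$. For $X\in V$ with $|X|>l$, the quantity
$$m(X,X^-)\,g(X,X^-)=\frac{P(X)/p(X)}{\chi(p(X^-)/p(X))}$$
depends only on the last $l+1$ letters of $X$. So, off finitely many edges, $g$ equals a linear combination of the $s_U$ with $|U|=l+1$. This combination is a witness by Eqn. 9. Apply Thm. 3.1(a). □

### A.6. Proof of Theorem 5.5

We first check that a fixed bounded kernel gives a Stein rule. By Eqn. 8, every $p\in\mathcal A$ has finite mean length, so $\sum_ec(e)<\infty$ by Eqn. 3. Hence $E_p\|\xi\|_k<\infty$, and $E_p\xi=0$ by antisymmetry.

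Now fix a rule of radius $R$. For $n\ge0$, define
$$\pi_n(X)\propto B^{-|X|}\,2^{-\left||X|-n\right|}.$$
Each $\pi_n$ lies in $\mathcal A$, its atoms are at most $2^{-n}$, and its ratios across edges lie in $[1/(2B),2B]$. Note also that $|\mathcal N(X)|$ is bounded by a polynomial in $|X|$.

To *graft* $\pi_n$ onto a positive function $w$ at $X$ means to replace $w(Y)$ by $w(X)\pi_n(Y)/\pi_n(X)$ for all $Y\in\mathcal N(X)$. The ratios around $X$ then agree with those of $\pi_n$.

**Step 1: The Rule Grows Subexponentially** Let $M(X)=\sup_nH_{\pi_n}(X,X)$. The supremum is attained, because the ratios of $\pi_n$ around $X$ are the same for all $n\ge|X|+R$. We claim that $M(X)\le e^{o(|X|)}$.

Suppose not. Then there are $\beta\in(1,\sqrt2]$, sequences $X_i$ with lengths $l_i\to\infty$, and indices $n_i$ such that $H_{\pi_{n_i}}(X_i,X_i)\ge\beta^{4l_i}$. Pass to a subsequence with
$$l_{i+1}>l_i+2R,\qquad\sum_{j>i}|\mathcal N(X_j)|\,\beta^{-l_j}\le\beta^{-l_i}.$$
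Define the summable function
$$w(X)=(2B)^{-|X|}+\sum_i\sum_{Y\in\mathcal N(X_i)}\beta^{-l_i-|X|}\,\mathbb 1(X\text{ is a prefix of }Y).$$
Each summand $\nu$ satisfies $\sum_Z\nu(XZ)\le\frac\beta{\beta-1}\nu(X)$ for all $X$. So $w$, once normalized, lies in $\mathcal A$.

Let $X\in\mathcal N(X_i)$. Balls with index $j<i$ contain no extension of $X$, and the ball with index $i$ contains at most $B^{2R+1}$. Hence
$$\beta^{-l_i-|X|}\le w(X)\le\beta^{-2|X|}+(B^{2R+1}+1)\beta^{-l_i-|X|}.$$
So on $\mathcal N(X_i)$, the function $w$ is within a constant factor of $\beta^{-2l_i}$, uniformly in $i$.

The balls are disjoint. Graft $\pi_{n_i}$ at each $X_i$ and normalize. This changes $w$ by a bounded factor, so the resulting distribution $p'$ lies in $\mathcal A$. By locality, $H_{p'}(X_i,X_i)\ge\beta^{4l_i}$. Then $p'(X_i)\sqrt{H_{p'}(X_i,X_i)}$ is bounded away from zero, which contradicts integrability. This proves the claim.

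**Step 2: Sampling** Let $q_n$ be the empirical distribution of $N=\lceil2^{n/4}\rceil$ independent draws from $\pi_n$. Step 1 gives $E_{\pi_n}M\le e^{o(n)}$. Pairs of distinct draws contribute zero in expectation, so
$$\mathbb E\big[E_{X,X'\sim q_n}H_{\pi_n}(X,X')\big]\le e^{o(n)}/N.$$
The probability that some draw has length outside $[n/2,3n/2]$ is $O(N2^{-n/2})$. The probability that two draws in this range are within edit distance $2R$ is at most $N^2\,\mathrm{poly}(n)\,2^{-n}$. Both tend to zero.

By Markov's inequality, for every large $n$ we can therefore fix a sample whose lengths lie in $[n/2,3n/2]$, whose balls $\mathcal N(X)$ are disjoint, and for which
$$E_{X,X'\sim q_n}H_{\pi_n}(X,X')\le2^{-n/8}.$$

**Step 3: Grafting** Restrict $n$ to large powers of 4, so that the intervals $[n/2-R,3n/2+R]$ are disjoint. For each such $n$, graft $\pi_n$ onto $\pi_0\propto(2B)^{-|X|}$ at every point of the $n$-th sample. Call the normalized result $p$.

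The ratio $\pi_n/\pi_0$ changes by a factor of at most 4 across an edge, so grafting changes each value of $\pi_0$ by a factor in $[4^{-R},4^R]$. Thus $p$ is within a constant factor of $\pi_0$, and $p\in\mathcal A$.

By locality, $H_p=H_{\pi_n}$ on pairs of points from the $n$-th sample. Hence $E_{X,X'\sim q_n}H_p(X,X')\le2^{-n/8}\to0$. But $q_n$ is supported on lengths at least $n/2$, so $\|q_n-p\|_1\to2$. □
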